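\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=27mm]{geometry}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=2pt}
\numberwithin{equation}{section}

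\begin{document}

\title{Convex Domination of Monotone Games\\ and Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every monotone game in dimension $N$ is shown to add up with a second
monotone game to one in which all players share a single convex loss.
In operator terms, every maximally monotone operator $A$ with values in
a compact convex set $C$ satisfies $A+B=\partial g$, where $B$ is
monotone, $g$ is convex, and $\ran\partial g\subset NC$. The factor $N$
is optimal. It follows that the points at which a monotone operator on
$\RR^N$ is multivalued lie on countably many difference-of-convex
hypersurfaces. We also prove that this fails in $\ell^2$.
\end{abstract}

\section{Introduction}

Let $I=\{1,\ldots,p\}$ be a set of players who choose their strategies
in Euclidean spaces $(\HH_i)_{i\in I}$. The profiles
$x=(x_i;x_{\smallsetminus i})$ range over a nonempty open convex subset
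$\Omega$ of $\HH=\bigoplus_{i\in I}\HH_i$, and player $i$ seeks to
minimize a loss $\ell_i\colon\Omega\to\RR$ with respect to $x_i$. The
game is \emph{convex} if the functions
$\ell_i(\cdot\,;x_{\smallsetminus i})$ are convex, and we then write
$\partial_i\ell_i(x)$ for their subdifferentials at $x_i$. It is
\emph{monotone} if, in addition, there is a monotone operator
$G\colon\Omega\to\HH$ such that
\begin{equation}
\label{e:game}
(\forall x\in\Omega)(\forall i\in I)\quad(Gx)_i\in\partial_i\ell_i(x).
\end{equation}
Only a selection is required to be monotone, since the full product of
the partial subdifferentials usually is not when the players share a
nonsmooth term.

B\`ui and Combettes \cite{BuCo22} study a modular class of such games,
with two notable features. First, up to terms that do not depend on
$x_i$, the losses are $\ell_i=\psi+f_i$, where $\psi$ is jointly convex
and $F\colon x\mapsto(\nabla_{\!i}f_i(x))_{i\in I}$ is monotone and
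Lipschitzian. One convex function thus carries the nonsmoothness of all
the players. Second, the step sizes of their algorithm are governed by
a convex quadratic function $q$ such that $\nabla q-F$ is monotone
\cite[Theorem~5.1]{BuCo22}. Together, these features produce a convex
function $g=\psi+q$ for which the game $(g-\ell_i)_{i\in I}$ is again
monotone. We ask whether this is due to the modular structure or to
monotonicity alone.

\begin{problem}
\label{prob:1}
Set $N=\dim\HH$, let $(\ell_i)_{i\in I}$ be functions from $\Omega$ to
$\RR$, and assume the following:
\begin{enumerate}[label={\rm[\alph*]}]
\item The game $(\ell_i)_{i\in I}$ is convex.
\item\label{prob:1b}
Some monotone operator $G\colon\Omega\to\HH$ satisfies \eqref{e:game}.
\end{enumerate}
The task is to find a convex function $g\colon\Omega\to\RR$ such that
the game $(g-\ell_i)_{i\in I}$ is convex and monotone.
\end{problem}

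No joint continuity or differentiability is assumed. We prove that
Problem~\ref{prob:1} always has a solution. This rests on a general
structure theorem: on the interior of its domain, every maximally
monotone operator $A$ on a Euclidean space satisfies
\begin{equation}
\label{e:main}
A+B=\partial g,\quad\text{with $B$ monotone and $g$ convex.}
\end{equation}
We are not aware of an earlier result of this type in dimension
$N\geq2$. Asplund's decomposition \cite{Aspl70,BoWi07} goes the other
way: it extracts from $A$ a subdifferential, which may be trivial. The
representations of Krauss \cite{Krau85} and Fitzpatrick \cite{Fitz88}
use functions of twice as many variables.

The identity \eqref{e:main} also settles a question left by work of the
1970s and 1980s. Zaj\'{\i}\v{c}ek proved that the points at which a
monotone operator is multivalued can be covered by countably many
Lipschitz hypersurfaces \cite{Zaji78}; see also \cite{AlAm99}. For
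subdifferentials of continuous convex functions, he showed that
difference-of-convex (d.c.) hypersurfaces suffice and that this is
optimal \cite{Zaji79}. Vesel\'y \cite{Vese86,Vese87} narrowed the gap by
showing that the hypersurfaces for monotone operators have a d.c.\
behavior along lines and along suitable curves. To our knowledge,
whether they can be taken d.c.\ had remained undecided beyond the
plane. We show that they can in every finite dimension, and that they
cannot in $\ell^2$.

Examples are given in Section~\ref{sec:3}. In Section~\ref{sec:4}, we
prove \eqref{e:main} with an explicit bound and solve
Problem~\ref{prob:1}. Section~\ref{sec:5} contains applications. In
Section~\ref{sec:6}, we show that the bound is optimal and construct
the infinite-dimensional counterexample.

\section{Notation}

Throughout, $\HH$ is a Euclidean space of dimension $N\geq1$. A convex
body is a compact convex set with nonempty interior. The support
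function, distance function, and projector of a closed convex set $C$
are $\sigma_C$, $d_C$, and $P_C$. The dimension of a set is that of its
affine hull. The Jacobian matrix of $G$ is $DG$, and its symmetric part
is $\sym DG$. For symmetric matrices, $P:Q$ is the trace of $PQ$ and
$\succcurlyeq$ is the Loewner order. We use the following standard
facts; see \cite[Chapters~20, 21, and 25]{Livre1} and
\cite[Chapter~12]{RoWe98}.
\begin{enumerate}[label={\rm(F\arabic*)}]
\item\label{F1}
A maximally monotone operator on $\HH$ has a closed graph and convex
values. Its domain contains the interior of its closure, and the
operator is locally bounded on that interior.
\item\label{F2}
A monotone operator with range in a nonempty compact convex set
$C\subset\HH$ has a maximally monotone extension with range in $C$. A
maximally monotone operator with bounded range has full domain.
\item\label{F3}
If $\mathcal{C}$ is a nonempty bounded closed convex subset of a real
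Hilbert space and $T$ is a continuous monotone operator on that space,
then some $z\in\mathcal{C}$ satisfies $\scal{w-z}{Tz}\geq0$ for every
$w\in\mathcal{C}$.
\end{enumerate}
Let $A\colon\HH\to2^{\HH}$ be monotone and let $\Omega\subset\dom A$ be
convex. Given $x\in\Omega$ and $e\in\HH$, choose $a_t\in A(x+te)$ for
every $t$ in the interval $\{t\in\RR\mid x+te\in\Omega\}$. By
monotonicity, $t\mapsto\scal{e}{a_t}$ is increasing and, outside of a
countable set, it does not depend on these choices. Hence
\begin{equation}
A_{x,e}\colon t\mapsto\int_0^t\scal{e}{a_r}\,dr
\end{equation}
is a well-defined convex function on that interval. A convex function
$g$ \emph{dominates $A$ on $\Omega$} if
\begin{equation}
\label{e:dom}
(\forall x\in\Omega)(\forall e\in\HH)\quad
t\mapsto g(x+te)-A_{x,e}(t)\;\text{ is convex.}
\end{equation}
This is a local property, and it is preserved when a convex function is
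added to $g$. If $\Omega$ is open and $A$ is of class $C^1$, it implies
by Fubini's theorem that $\nabla^2g\succcurlyeq\sym DA$ in the sense of
measures.

\section{Instantiations of Problem~\ref{prob:1}}
\label{sec:3}

\begin{example}[modular games]
In \cite[Problem~1.1]{BuCo22}, the losses are
$\ell_i(x)=\varphi_i(x_i)+f_i(x)+\sum_kg_k(L_kx)$. Suppose that the
spaces are Euclidean and that the convex function
$\psi\colon x\mapsto\sum_i\varphi_i(x_i)+\sum_kg_k(L_kx)$ is finite on
$\Omega$. Condition~(5.1) of \cite{BuCo22} provides constants
$(\chi_i)_{i\in I}$ such that $\nabla q-F$ is monotone, where
$q(x)=\sum_i\chi_i\|x_i\|^2/2$. Then $g=\psi+q$ solves
Problem~\ref{prob:1}.
\end{example}

\begin{example}[a monotone game which is not modular]
Let $\Omega=\RR\times\left]0,+\infty\right[$ and
$\ell_1(x)=-\ell_2(x)=x_2|x_1|$. This zero-sum game is convex-concave,
hence monotone, with $Gx=(x_2\operatorname{sign}x_1,-|x_1|)$. Suppose
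that $\ell_i=\psi+f_i$, where $\psi$ is convex, $f_i$ is differentiable
in $x_i$, and $F$ is monotone. On each side of the line $x_1=0$, the
operator $G=\nabla\psi+F$ is linear and skew, which forces $\psi$ to be
affine there. The jump of $\nabla_{\!1}\psi$ across that line is then
constant, whereas it must equal $2x_2$. So no such decomposition
exists. Nevertheless, $g(x)=(|x_1|+x_2)^2/2$ solves
Problem~\ref{prob:1}, since the partial gradients of
$(g-\ell_1,g-\ell_2)$ form the monotone operator
$x\mapsto(x_1,x_2+2|x_1|)$.
\end{example}

\begin{example}[scalar strategies]
\label{ex:scalar}
Let $G\colon\RR^N\to\RR^N$ be continuous and monotone, with components
$(G_i)_{1\leq i\leq N}$. Then \eqref{e:game} holds for the $N$ losses
$\ell_i(x)=\int_0^{x_i}G_i(t;x_{\smallsetminus i})\,dt$. Every
continuous monotone operator on $\RR^N$ therefore arises in
Problem~\ref{prob:1}.
\end{example}

\begin{remark}
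Assumption \ref{prob:1b} cannot be dropped. Let $h\colon\RR\to\RR$ be a
continuous function whose graph has Hausdorff dimension greater than
$1$, and set $\ell_1(x)=|x_1-h(x_2)|$ and $\ell_2=0$. If $g-\ell_1$ is
convex in $x_1$, then $g$ is differentiable at no point of that graph.
By \cite{Zaji79}, $g$ cannot be convex.
\end{remark}

\section{Existence of solutions}
\label{sec:4}

Here is our main result.

\begin{theorem}
\label{t:1}
Let $A\colon\HH\to2^{\HH}$ be maximally monotone. Then the following
hold:
\begin{enumerate}
\item\label{t:1i}
Suppose that $\ran A$ lies in a compact convex set $C$. Then there are
a convex function $g\colon\HH\to\RR$ and a maximally monotone operator
$B\colon\HH\to2^{\HH}$ such that
\begin{equation}
A+B=\partial g,\qquad\ran\partial g\subset NC,\qquad\text{and}\qquad
\ran B\subset(N-1)C.
\end{equation}
\item\label{t:1ii}
Let $\Omega$ be a nonempty open convex subset of $\dom A$. Then there
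are a convex function $g\colon\Omega\to\RR$ and a maximally monotone
operator $B$ such that $Ax+Bx=\partial g(x)$ for every $x\in\Omega$.
\end{enumerate}
\end{theorem}

The theorem can be read in three ways.
\begin{itemize}
\item
\textbf{Shared nonsmoothness:} Each set $Ax$ is a Minkowski summand of
$\partial g(x)$, for one convex function $g$ that does not depend on
$x$.
\item
\textbf{One-sided smoothness:} At points where $g$ is differentiable,
\[
0\leq\scal{x-y}{Ax-Ay}\leq\scal{x-y}{\nabla g(x)-\nabla g(y)}.
\]
Condition~(5.1) of \cite{BuCo22} thus becomes automatic once the
quadratic function is replaced by a general convex one.
\item
\textbf{Mixing:} If $N\geq2$ in \ref{t:1i}, then $B'=B/(N-1)$ is
monotone with values in $C$, and $N^{-1}A+(1-N^{-1})B'$ is cyclically
monotone. Cyclic monotonicity characterizes the implementable
allocation rules of mechanism design \cite{Roch87}. On convex domains,
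it follows from monotonicity when the range is finite \cite{SaYu05}.
For any bounded range, we obtain that a monotone rule can be used with
probability $1/N$ inside an implementable one.
\end{itemize}

The proof requires two propositions. The first links \eqref{e:dom} to
\eqref{e:main}.

\begin{proposition}
\label{p:equiv}
Let $A$ be maximally monotone, let $\Omega\subset\dom A$ be nonempty,
open, and convex, and let $G$ be a selection of $A$ on $\Omega$. Let
$g\colon\Omega\to\RR$ be convex, and let $D$ be the set of points at
which it is differentiable. Then the following are equivalent:
\begin{enumerate}
\item\label{p:ei} $g$ dominates $A$ on $\Omega$.
\item\label{p:eii} $\nabla g-G$ is monotone on $D$.
\item\label{p:eiii} There is a maximally monotone operator $B$ such
that $Ax+Bx=\partial g(x)$ for every $x\in\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:ei}$\Rightarrow$\ref{p:eii}:
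Take $x$ and $y$ in $D$ and set $e=y-x$. The functions $A_{x,e}$ and
$f\colon t\mapsto g(x+te)-A_{x,e}(t)$ are convex, and their sum is
differentiable at $0$ and at $1$. Hence so is each of them, and
$\scal{e}{\nabla g(x)-Gx}=f'(0)\leq f'(1)=\scal{e}{\nabla g(y)-Gy}$.

\ref{p:eii}$\Rightarrow$\ref{p:eiii}:
Let $B$ be a maximally monotone extension of $(\nabla g-G)|_D$. Since
$D$ is dense in $\Omega$, \ref{F1} gives $\Omega\subset\dom B$. Fix
$x\in\Omega$ and $e\in\HH$, and choose points $x_k=x+t_ke_k$ in $D$
with $t_k\downarrow0$ and $e_k\to e$. Let $T\in\{A,B,\partial g\}$ and
$u_k\in Tx_k$. The sequence $(u_k)$ is bounded and its cluster points
lie in $Tx$. Moreover, $\scal{e_k}{u_k-u}\geq0$ for every $u\in Tx$.
Therefore $\scal{e}{u_k}\to\sigma_{Tx}(e)$. Applying this to the three
terms of $\nabla g(x_k)=Gx_k+(\nabla g(x_k)-Gx_k)$ yields
$\sigma_{\partial g(x)}=\sigma_{Ax}+\sigma_{Bx}$. The three sets are
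compact and convex, and the claim follows.

\ref{p:eiii}$\Rightarrow$\ref{p:ei}:
We have $g(x+te)-g(x)=A_{x,e}(t)+B_{x,e}(t)$.
\end{proof}

The next proposition is the heart of the matter. The function $g$ is
obtained by conjugation from a variational inequality posed on the set
$C$ of \emph{values} of the operator. This inequality is a constrained
form of the Neumann problem
\[
\dive(G\circ\nabla u)=N\;\text{ in }C,\qquad
\scal{\nu}{G\circ\nabla u}=\sigma_C(\nu)\;\text{ on }\bdry C,
\]
where $\nu$ is the outer normal. The use of a Neumann problem and of
its lower contact set is borrowed from Cabr\'e's proof of the
isoperimetric inequality \cite{Cabr08,CaRS16}; see also \cite{AlLL97}
on convex envelopes of supersolutions.

\begin{proposition}
\label{p:core}
Let $C\subset\HH$ be a convex body, let $G\colon\HH\to C$ be monotone
and of class $C^1$, and let $R>0$. Then there is a convex function
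$g\colon\HH\to\RR$ such that $\ran\partial g\subset C$ and $Ng$
dominates $G$ on $\{x\in\HH\mid\|x\|<R\}$.
\end{proposition}
\begin{proof}
Let $\mathcal{U}$ be the set of $R$-Lipschitzian functions from $C$ to
$\RR$. Their gradients form a bounded convex subset of $L^2(C;\HH)$,
which is closed by the Arzel\`a--Ascoli theorem. The operator that maps
$z\in L^2(C;\HH)$ to $y\mapsto G(z(y))-y$ is monotone, and it is
continuous because $G$ is continuous and bounded. By \ref{F3}, there is
$u\in\mathcal{U}$ such that
\begin{equation}
\label{e:vi}
(\forall w\in\mathcal{U})\quad
\int_C\scal{\nabla w(y)-\nabla u(y)}{G(\nabla u(y))-y}\,dy\geq0.
\end{equation}
Define
\begin{equation}
\label{e:g}
g\colon\HH\to\RR\colon x\mapsto\max_{y\in C}\big(\scal{x}{y}-u(y)\big).
\end{equation}
Then $g$ is convex and $g(x')-g(x)\leq\sigma_C(x'-x)$ for all $x$ and
$x'$, so that $\ran\partial g\subset C$.

Suppose that some function $f\colon t\mapsto Ng(x+te)-G_{x,e}(t)$ is
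not convex on $\{t\mid\|x+te\|<R\}$. Then $f$ exceeds one of its chords
$l$ somewhere on an interval $[t_1,t_2]$. For small $\gamma>0$, the
function $f(t)-l(t)+\gamma(t-t_1)(t-t_2)$ attains its maximum over
$[t_1,t_2]$ at an interior point. After moving $x$ along the line, we
may assume that this point is $0$. Set
$\mu=\scal{e}{DG(x)e}=G_{x,e}''(0)$. Then, for some $\alpha\in\RR$,
\[
g(x+te)\leq g(x)+\alpha t+\frac{\mu-2\gamma}{2N}\,t^2+o(t^2).
\]
Since $g$ is convex, $\mu\geq2\gamma$. Choose $\beta$ and $\beta'$ with
$0\leq(\mu-2\gamma)/N<\beta<\beta'<\mu/N$. There is then $\tau>0$ such
that, whenever $|t|\leq\tau$,
\begin{equation}
\label{e:touch}
\|x+te\|\leq R,\quad
g(x+te)\leq g(x)+\alpha t+\frac{\beta t^2}{2},\quad\text{and}\quad
\scal{e}{DG(x+te)e}>N\beta'.
\end{equation}

We now build a competitor in \eqref{e:vi}. Set
$\zeta(r)=\max_{|t|\leq\tau}(rt-\beta t^2/2)$. This even convex
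function equals $r^2/(2\beta)$ when $|r|\leq\beta\tau$, and $\zeta'$ is
Lipschitzian with $|\zeta'|\leq\tau$. Write
$r(y)=\scal{e}{y}-\alpha$ and
\[
\phi(y)=\scal{x}{y}-g(x)+\frac{\beta}{\beta'}\,\zeta(r(y)).
\]
By \eqref{e:touch}, $\phi\in\mathcal{U}$. By \eqref{e:g},
$u(y)\geq\scal{x+te}{y}-g(x+te)$ for $y\in C$. Using \eqref{e:touch}
and maximizing over $|t|\leq\tau$, we get
\begin{equation}
\label{e:gap}
(\forall y\in C)\quad
u(y)-\phi(y)\geq\Big(1-\frac{\beta}{\beta'}\Big)\zeta(r(y))\geq0.
\end{equation}
If $y_0$ attains the maximum in \eqref{e:g}, then
$u(y_0)\leq\phi(y_0)$ and thus $u(y_0)=\phi(y_0)$. Set
\[
\eta=\Big(1-\frac{\beta}{\beta'}\Big)\zeta(\beta\tau),\qquad
v=\max\{\phi+\eta-u,0\},\qquad V(y)=G(\nabla\phi(y))-y.
\]
Both $v$ and $V$ are Lipschitzian on $C$. Since $v(y_0)=\eta>0$, the
set $\{v>0\}$ has positive measure. On that set, \eqref{e:gap} gives
$|r(y)|<\beta\tau$, so that $\nabla\phi(y)=x+r(y)e/\beta'$ and, by
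\eqref{e:touch},
\[
\dive V(y)=\frac{\scal{e}{DG(\nabla\phi(y))e}}{\beta'}-N>0.
\]
Consequently,
\begin{equation}
\label{e:one}
\int_Cv\,\dive V>0.
\end{equation}
Next, $w=u+v=\max\{u,\phi+\eta\}$ belongs to $\mathcal{U}$. Almost
everywhere, $\nabla v$ equals either $0$ or $\nabla\phi-\nabla u$.
Hence the monotonicity of $G$ and \eqref{e:vi} yield
\begin{equation}
\label{e:two}
\int_C\scal{\nabla v}{V}\geq
\int_C\scal{\nabla v(y)}{G(\nabla u(y))-y}\,dy\geq0.
\end{equation}
Finally, $G$ takes its values in the convex set $C$, so
$\scal{\nu}{V}\leq0$ on $\bdry C$. The Gauss--Green formula gives
\[
\int_Cv\,\dive V+\int_C\scal{\nabla v}{V}
=\int_{\bdry C}v\scal{\nu}{V}\leq0,
\]
which contradicts \eqref{e:one} and \eqref{e:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
\ref{t:1i}:
We may assume that $C$ is the closed convex hull of $\ran A$. By
\ref{F2}, $\dom A=\HH$. The minimal norm selection of $A$ is
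measurable, being the pointwise limit of the Yosida approximations. Let
$G_k$ be its convolution with a smooth probability density supported in
the ball of radius $1/k$. Then $G_k$ is smooth and monotone, with
values in $C$. Apply Proposition~\ref{p:core} with $R=k$ and the convex
body $C_k=\{d_C\leq1/k\}$. We obtain a convex function $g_k$ which
dominates $G_k$ on the open ball of radius $k$, with
$\ran\partial g_k\subset NC_k$ and $g_k(0)=0$. A subsequence converges
pointwise to a convex function $g$ with $\ran\partial g\subset NC$.

Fix $x$ and $e$ in $\HH$. For all but countably many $t$, the set
$\scal{e}{A(x+te)}$ is a singleton. For such $t$,
$\scal{e}{G_k(x+te)}$ converges to its element, because $A$ has a
closed graph and a bounded range. By dominated convergence,
$(G_k)_{x,e}\to A_{x,e}$ pointwise. Thus $g$ dominates $A$ on $\HH$,
and Proposition~\ref{p:equiv} provides $B$ with $A+B=\partial g$.

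It remains to locate $\ran B$. For $t>0$, take $a_t\in A(x+te)$ and
$b_t\in B(x+te)$. If $a\in Az$, then $\scal{x+te-z}{a_t-a}\geq0$.
Dividing by $t$ and taking the supremum over $a\in\ran A$ after the
limit, we get $\liminf_{t\to+\infty}\scal{e}{a_t}\geq\sigma_C(e)$. For
every $b\in Bx$,
\[
\scal{e}{b}\leq\scal{e}{b_t}\leq N\sigma_C(e)-\scal{e}{a_t}.
\]
Hence $\scal{e}{b}\leq(N-1)\sigma_C(e)$ for every $e$, that is,
$b\in(N-1)C$.

\ref{t:1ii}:
We patch local solutions as Hartman did for d.c.\ functions
\cite{Hart59}. Write $\Omega=\bigcup_{k\geq0}\Omega_k$, where the sets
$\Omega_k$ are convex bodies with $\Omega_k\subset\inte\Omega_{k+1}$.
By \ref{F1}, $A$ is bounded on $\Omega_{k+2}$. Applying \ref{F2} and
\ref{t:1i} to its restriction, we find a convex function
$g_k\colon\HH\to\RR$ which dominates $A$ on $\Omega_{k+2}$. For
$k\geq1$, choose $\beta_k>0$ so large that
\[
\widetilde g_k=g_k-\max g_k(\Omega_{k-1})+\beta_kd_{\Omega_{k-1}}
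\]
is positive on $\Omega_{k+2}\smallsetminus\inte\Omega_k$. Since
$\widetilde g_k\leq0$ on $\Omega_{k-1}$, the sum
$g=g_0+\sum_{k\geq1}\max\{\widetilde g_k,0\}$ is locally finite and
convex on $\Omega$. Every point of $\Omega$ lies in $\inte\Omega_2$ or
in $(\inte\Omega_{k+2})\smallsetminus\Omega_k$ for some $k\geq1$. Near
that point, $g$ is the sum of a convex function and of $g_0$ or $g_k$,
respectively. So $g$ dominates $A$ locally, hence on $\Omega$, and
Proposition~\ref{p:equiv} applies.
\end{proof}

\begin{corollary}
\label{c:game}
Problem~\ref{prob:1} has a solution $g$. Suppose, in addition, that for
every $i\in I$ the functions $\ell_i(\cdot\,;x_{\smallsetminus i})$ are
$\beta_i$-Lipschitzian. Then $g$ can be chosen so that the functions
$g(\cdot\,;x_{\smallsetminus i})$ are $N\beta_i$-Lipschitzian for every
$i\in I$.
\end{corollary}
\begin{proof}
Let $A$ be a maximally monotone extension of $G$, and take $g$ and $B$
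from Theorem~\ref{t:1}\ref{t:1ii}. In the Lipschitzian case, use
\ref{F2} and Theorem~\ref{t:1}\ref{t:1i} instead, with $C$ the product
of the closed balls of radii $\beta_i$. Let $i\in I$, $x\in\Omega$, and
$e\in\HH_i\subset\HH$. By \eqref{e:game},
$A_{x,e}(t)=\ell_i(x+te)-\ell_i(x)$, and therefore
\[
(g-\ell_i)(x+te)-(g-\ell_i)(x)=B_{x,e}(t).
\]
The right-hand side is convex in $t$ and is at least $t\scal{e}{b}$ for
every $b\in Bx$. Hence the game $(g-\ell_i)_{i\in I}$ is convex, and
any selection of $B$ satisfies \eqref{e:game} for it.
\end{proof}

\begin{remark}
These are structural results. Computing $g$ through \eqref{e:vi}
requires solving a variational inequality in a space of functions of
$N$ variables, and we make no claim of numerical efficiency.
\end{remark}

\section{Applications}
\label{sec:5}

A d.c.\ surface of dimension $m$ in $\HH$ is the graph, over an
$m$-dimensional subspace, of a map whose coordinates are differences of
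convex functions. Let $g\colon\HH\to\RR$ be convex and $1\leq k<N$. The
set $\{x\mid\dim\partial g(x)\geq k\}$ is covered by countably many
d.c.\ surfaces of dimension $N-k$ \cite{Zaji79}. Up to a null set for
the $(N-k)$-dimensional Hausdorff measure, it is also covered by
countably many $C^2$ submanifolds of that dimension \cite{Albe94}.

\begin{corollary}
\label{c:sing}
Let $A\colon\HH\to2^{\HH}$ be monotone. Then there is a Lipschitzian
convex function $g\colon\HH\to\RR$ such that
$\dim Ax\leq\dim\partial g(x)$ for every $x\in\dom A$. In particular,
both covering properties above hold for
$\{x\in\dom A\mid\dim Ax\geq k\}$.
\end{corollary}
\begin{proof}
For $j\geq1$, let $C_j$ be the closed ball with center $0$ and radius
$j$. Extend $x\mapsto C_j\cap Ax$ by \ref{F2}, and let $g_j$ be the
$Nj$-Lipschitzian function given by Theorem~\ref{t:1}\ref{t:1i},
normalized by $g_j(0)=0$. Set $g=\sum_{j\geq1}2^{-j}g_j$. Then
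$\partial g(x)$ contains a translate of $2^{-j}(C_j\cap Ax)$. For $j$
large, this set has the same dimension as $Ax$.
\end{proof}

\begin{corollary}
Let $\Omega\subset\HH$ be nonempty, open, and convex, and let
$h\colon\Omega\to\RR$ be locally Lipschitzian. Then $h$ is a difference
of two convex functions if and only if $\nabla h=G_1-G_2$ almost
everywhere for some monotone operators $G_1,G_2\colon\Omega\to\HH$.
\end{corollary}
\begin{proof}
Necessity is clear. Conversely, Theorem~\ref{t:1}\ref{t:1ii} and
Proposition~\ref{p:equiv} provide a convex function $g$ such that
$\nabla g-G_2$ is monotone on a set of full measure. The same is then
true of $\nabla(h+g)=G_1+(\nabla g-G_2)$. The mollifications of $h+g$
have monotone gradients, so $h+g$ is convex.
\end{proof}

The last application extends to monotone operators a bound that It\^o's
formula gives for gradients of convex functions.

\begin{corollary}
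Let $G\colon\RR^N\to\RR^N$ be monotone and of class $C^1$, with
$\|Gx\|\leq1$ for every $x$. Let $X$ be a continuous martingale in
$\RR^N$ with quadratic covariation matrix $[X]$. Then, for $t\geq0$,
\[
\mathsf{E}\int_0^t\sym DG(X_r):d[X]_r\leq2N\,\mathsf{E}\|X_t-X_0\|.
\]
\end{corollary}
\begin{proof}
Let $g$ be an $N$-Lipschitzian convex function that dominates $G$, and
let $g_k$ and $G_k$ be their convolutions with the same mollifier. Then
$\nabla^2g_k\succcurlyeq\sym DG_k\succcurlyeq0$. It\^o's formula for
$g_k(X)$, with localization, gives the inequality for $G_k$. Fatou's
lemma then gives it for $G$.
\end{proof}

\section{Role of the dimension}
\label{sec:6}

\begin{theorem}
\label{t:2}
The following hold:
\begin{enumerate}
\item\label{t:2i}
Let $C\subset\RR^N$ be a convex body with $0\in\inte C$, and let
$0<\lambda<N$. Then there is a continuous monotone operator
$G\colon\RR^N\to C$ which is dominated by no convex function $g$ with
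$\ran\partial g\subset\lambda C$.
\item\label{t:2ii}
There is a monotone operator $A$ on $\ell^2$, with full domain and
bounded range, such that every continuous convex function
$g\colon\ell^2\to\RR$ is G\^ateaux differentiable at some point where
$A$ is multivalued.
\end{enumerate}
\end{theorem}

Both assertions come from one construction. It superposes oscillations
at separated scales, in the spirit of the laminate counterexamples of
\cite{CoFM05}.

\begin{proposition}
\label{p:osc}
Let $C$ and $\lambda$ be as in Theorem~\ref{t:2}\ref{t:2i}. Then there
are a continuous operator $G\colon\RR^N\to C$ and a smooth function $h$
supported in $C$, with $\|\nabla h\|\leq1$, such that $G+\nabla h$ and
$G-\nabla h$ are monotone and the following hold for every convex
function $g\colon\inte C\to\RR$:
\begin{enumerate}
\item\label{p:oi}
If $\ran\partial g\subset\lambda C$, then $g$ does not dominate $G$ on
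$\inte C$.
\item\label{p:oii}
If $\ran\partial g\subset(\lambda/2)C$, then $g+h$ and $g-h$ are not
both convex.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\delta\in\left]0,1\right[$ such that
\begin{equation}
\label{e:delta}
(1+\delta)^2\lambda<(1-\delta)^3N.
\end{equation}
Let $\theta\geq0$ be a mollification of the characteristic function of
$C'=(1-\delta)C$, with support in $\inte C$. On $\bdry C'$, we have
$(1-\delta)\sigma_C(\nu(y))=\scal{y}{\nu(y)}$. So the sublinearity of
$\sigma_C$ and the Gauss--Green formula give
\begin{equation}
\label{e:theta}
\int\sigma_C(-\nabla\theta)\leq\int_{\bdry C'}\sigma_C(\nu)
=\frac{N}{1-\delta}\int\theta.
\end{equation}
Let $\kappa\colon\RR^N\to[0,1]$ be smooth, supported in $\inte C$, and
equal to $1$ near $\supp\theta$. Let $\omega\colon\RR\to\RR$ be smooth
and $1$-periodic, with $|\omega'|\leq1$ and
$\int_0^1|\omega'|^2\geq1-\delta$. For a large integer $m$, set
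\[
S_j(x)=m^{-j}\omega(m^jx_j),\quad s_j=\partial_jS_j,\quad
\Phi=\sum_{j=1}^NS_j,\quad s=\nabla\Phi=(s_j)_j,\quad
\varepsilon=m^{-N-1},
\]
where $\partial_j$ is the $j$th partial derivative. The estimates below
are uniform in $x$ as $m\to+\infty$. They rely on the fact that
$S_k\,\partial_js_j=O(1/m)$ when $j<k$. Define
\[
G_m=(1+\delta)P_C+2\kappa\,\Big(s_j\sum_{k>j}S_k\Big)_{1\leq j\leq N}
\qquad\text{and}\qquad
h_m=\kappa\,\varepsilon^2\cos(\Phi/\varepsilon).
\]
On $\inte C$,
\begin{equation}
\label{e:jac}
\begin{aligned}
\sym DG_m&=(1+\delta)\Id+\kappa\big(ss^\top-\diag(s_j^2)\big)+O(1/m),\\
\nabla^2h_m&=-\kappa\cos(\Phi/\varepsilon)\,ss^\top+O(1/m).
\end{aligned}
\end{equation}
Hence, for $m$ large, $\sym DG_m\succcurlyeq\kappa ss^\top$ and
$\sym DG_m\succcurlyeq\pm\nabla^2h_m$ on $\inte C$. Outside of
$\supp\kappa$, we have $G_m\pm\nabla h_m=(1+\delta)P_C$. These two
operators are thus locally monotone, and therefore monotone. Moreover,
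for $m$ large, $\ran G_m\subset(1+\delta)C$ and $\|\nabla h_m\|\leq1$.

We claim that $(G,h)=(G_m,h_m)/(1+\delta)$ has the required properties
for some large $m$. Otherwise, one of \ref{p:oi} and \ref{p:oii} fails
for infinitely many $m$. Set $c=1$ in the first case and $c=1/2$ in the
second. We obtain convex functions $g_m$ on $\inte C$, with
$\ran\partial g_m\subset c(1+\delta)\lambda C$, such that $g_m$
dominates $G_m$ in the first case and $g_m\pm h_m$ are convex in the
second. After adding constants and passing to a subsequence, $g_m$
converges uniformly to a convex function $g$, and
$\nabla g_m\to\nabla g$ almost everywhere and boundedly.

We test the measures $\nabla^2g_m$ against the symmetric matrix field
$Q$ with entries
\[
Q_{jk}=s_js_k\quad(j\neq k),\qquad
Q_{kk}=1+\delta-2S_k\sum_{j<k}\partial_js_j.
\]
For $m$ large, $Q\succcurlyeq ss^\top$. Further,
$Q\to(1+\delta)\Id$ weakly$^*$ in $L^\infty$, and
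\[
\sum_{j,k}\partial_j\partial_kQ_{jk}
=2\sum_{j<k}\partial_js_j\,\partial_ks_k
-2\sum_{j<k}\partial_js_j\,\partial_k^2S_k=0.
\]
Integrating by parts, we deduce that
\begin{align*}
J_m:=\int\theta\,Q:\nabla^2g_m
&=-2\int\scal{\nabla g_m}{Q\nabla\theta}-\int g_m\,Q:\nabla^2\theta\\
&\to-(1+\delta)\int\scal{\nabla g}{\nabla\theta}.
\end{align*}
In view of \eqref{e:theta},
\begin{equation}
\label{e:upper}
\lim J_m\leq\frac{c(1+\delta)^2\lambda N}{1-\delta}\int\theta.
\end{equation}

We now bound $J_m$ from below. In the first case,
$\nabla^2g_m\succcurlyeq ss^\top$ near $\supp\theta$, so
$J_m\geq\int\theta\|s\|^4$. In the second case,
$Q:\nabla^2g_m\geq|Q:\nabla^2h_m|$, and \eqref{e:jac} gives
$J_m\geq\int\theta\|s\|^4\cos^2(\Phi/\varepsilon)-O(1/m)$. Since
$s=\nabla\Phi$,
\[
\int\theta\|s\|^4\cos(2\Phi/\varepsilon)
=-\frac{\varepsilon}{2}\int\dive\big(\theta\|s\|^2s\big)
\sin(2\Phi/\varepsilon)=O(\varepsilon m^N)=O(1/m).
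\]
Thus $J_m\geq c\int\theta\|s\|^4-O(1/m)$ in both cases. As $\|s\|^2$
converges weakly$^*$ to $N\int_0^1|\omega'|^2$, the Cauchy--Schwarz
inequality yields $\lim J_m\geq c(1-\delta)^2N^2\int\theta$. Together
with \eqref{e:upper}, this contradicts \eqref{e:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
\ref{t:2i}: This is contained in Proposition~\ref{p:osc}\ref{p:oi}.

\ref{t:2ii}:
For $n\geq1$, let $(G^n,h^n)$ be given by Proposition~\ref{p:osc} for
the unit ball of $\RR^{4^n}$ and $\lambda=4^n/2$. On the Hilbert sum
$\XX=\bigoplus_{n\geq1}\RR^{4^n}$, define
\[
Gx=\big(2^{-n}G^n(2^nx_n)\big)_{n\geq1}\qquad\text{and}\qquad
h(x)=\sum_{n\geq1}4^{-n}h^n(2^nx_n).
\]
Then $h$ is of class $C^1$, the operators $G$ and $\nabla h$ are
continuous and bounded, and $G\pm\nabla h$ are monotone. Identify
$\ell^2$ with $\XX\oplus\RR$ and set
\[
A(x,t)=\big\{(Gx-\xi\nabla h(x),\xi)\;\big|\;
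\xi\in\partial|\cdot|(t-h(x))\big\}.
\]
This operator has full domain and bounded range, and it is multivalued
at every point of the graph of $h$.

Let us check that $A$ is monotone. Take two points $(x^0,t^0)$ and
$(x^1,t^1)$, with associated values $\xi^0$ and $\xi^1$ in $[-1,1]$.
Set $e=x^1-x^0$, $f(r)=h(x^0+re)$, and $w(r)=\scal{e}{G(x^0+re)}$. The
functions $w\pm f'$ are increasing, and the monotonicity of
$\partial|\cdot|$ gives
$(\xi^1-\xi^0)(t^1-t^0)\geq(\xi^1-\xi^0)\int_0^1f'$. The scalar product
to be estimated is therefore at least
\[
\int_0^1\Big(w(1)-w(r)-\xi^1\big(f'(1)-f'(r)\big)\Big)dr
+\int_0^1\Big(w(r)-w(0)-\xi^0\big(f'(r)-f'(0)\big)\Big)dr,
\]
and both integrands are nonnegative.

Now suppose that $g$ is continuous and convex, and that
$\partial g(x,h(x))$ is a singleton for no $x\in\XX$. The function
$\varphi\colon x\mapsto g(x,h(x))$ is locally Lipschitzian. Its
directional derivative
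\[
\varphi'(x;e)=\max\big\{\scal{e}{u+\xi\nabla h(x)}\;\big|\;
(u,\xi)\in\partial g(x,h(x))\big\}
\]
is upper semicontinuous in $x$. Consider the sets
$\{x\mid\varphi'(x;e)+\varphi'(x;-e)\geq1/k\}$, where $k\geq1$ and $e$
ranges over a countable dense subset of $\XX$. They are closed. They
have empty interior, because $\varphi$ is differentiable almost
everywhere along each line. Outside of their union, $u+\xi\nabla h(x)$
is constant on $\partial g(x,h(x))$, and so $\xi$ is not. Every such
$x$ thus belongs to one of the closed sets
\[
\big\{x\in\XX\;\big|\;[a,b]\subset\partial\big(g(x,\cdot)\big)(h(x))
\big\},\qquad\text{where $a<b$ are rational.}
\]
By Baire's theorem, one of these sets contains an open ball $U$. As in
\cite{Zaji79}, for $\xi\in\{a,b\}$, the function
$\varphi-\xi h=\min_{t\in\RR}(g(\cdot,t)-\xi t)$ is convex on $U$. Set
$q=(2\varphi-(a+b)h)/(b-a)$. Then $q+h$ and $q-h$ are convex on $U$.

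After shrinking $U$, we may assume that $q$ is $L$-Lipschitzian on $U$
and that the center $\overline{x}$ of $U$ has finitely many nonzero
components. For $n$ large, the function
$q_n\colon z\mapsto4^nq(\overline{x}+2^{-n}z)$ is defined and
$2^nL$-Lipschitzian on the unit ball of $\RR^{4^n}\subset\XX$, and
$q_n\pm h^n$ are convex there. Proposition~\ref{p:osc}\ref{p:oii} then
forces $2^nL>4^n/4$ for all large $n$, which is impossible.
\end{proof}

\begin{remark}
By Theorem~\ref{t:2}\ref{t:2i} and Proposition~\ref{p:equiv}, the
factor $N$ in Theorem~\ref{t:1}\ref{t:1i} is optimal for every convex
body. It is optimal in Corollary~\ref{c:game} as well. To see this,
take $C=[-1,1]^N$ and the game of Example~\ref{ex:scalar}. Any solution
$g$ to Problem~\ref{prob:1} satisfies
Proposition~\ref{p:equiv}\ref{p:eii}, and hence dominates $G$.
\end{remark}

\begin{remark}
In a separable Banach space, call d.c.\ hypersurface the graph, over a
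closed hyperplane, of a difference of two Lipschitzian convex
functions. Given countably many of them, there is a continuous convex
function which is G\^ateaux differentiable at no point of their union
\cite{Zaji79}. The points at which the operator of
Theorem~\ref{t:2}\ref{t:2ii} is multivalued therefore cannot be covered
by countably many d.c.\ hypersurfaces. Thus neither Theorem~\ref{t:1}
nor Corollary~\ref{c:sing} extends to $\ell^2$.
\end{remark}

\end{document}
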